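\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{dwd}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\ccC{{\cal C}}
\def\ccE{{\cal E}}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\st{\preccurlyeq}
\def\icx{\leqslant_{\rm icx}}

\begin{document}

\title{\bf Almost sure minoration for unconditional log-concave vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $X$ be an unconditional log-concave vector in $\R^n$, and let $Z$ have an unconditional density which is nonincreasing in the modulus of each coordinate. Suppose that the joint tails of $Z$, or the even moments of its linear forms, are at most those of $X$. We prove that the two vectors can be coupled so that almost surely $|Z_i|\ls K|X_i|$ for all $i$, where $K$ is universal. Without the assumption on the density, the same holds after the coordinates of $Z$ are multiplied by independent uniform variables. In the unconditional setting this carries the comparison theorems related to Sudakov minoration from convex functionals to all monotone ones. We also deduce Talagrand's convexity property for solid sets, with two summands and a universal dilation, under every unconditional log-concave measure.
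\end{abstract}

\section{Introduction}\label{sect0}

Let $X=(X_1,\dots,X_n)$ be a log-concave random vector. We assume throughout that it is unconditional, that is, its law is invariant under changes of signs of the coordinates. The moduli $|X_i|$ may be dependent. For $t\in\R^n$ put $X_t=\langle t,X\rangle$. Moduli, products, powers and inequalities of vectors are understood coordinatewise.
\smallskip

\noindent
In his work on Sudakov minoration, Bednorz \cite{Bed} studies $X$ through \emph{witnesses}, which are points $a\in\R^n_+$ with $\P(|X|\gs a)\gs e^{-p}$. Each witness describes a rare event. The difficulty is to show that, in a large and well spread family of witnesses, a typical value of $X$ realizes a substantial part of some member. The strongest conclusion of this kind is a coupling in which a random witness always lies below a multiple of $|X|$. We write $V\st W$ if $V$ and $W$ can be coupled so that $V\ls W$ almost surely. Such a coupling has two evident consequences.

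\begin{prop}\label{prop0}
If $Z$ is unconditional and $|Z|\st|X|$, then
\begin{equation}\label{tails}
\P(|Z|\gs a)\ls\P(|X|\gs a)\quad\mbox{for all }a\in\R^n_+,
\end{equation}
\begin{equation}\label{moments}
\|Z_t\|_p\ls\|X_t\|_p\quad\mbox{for all }t\in\R^n,\ p=2,4,6,\dots
\end{equation}
\end{prop}
\begin{dwd}
The event in (\ref{tails}) is increasing. For even $p$, unconditionality shows that $\E Z_t^p$ is a combination of mixed moments of $|Z|$ with nonnegative coefficients. The same combination of mixed moments of $|X|$ gives $\E X_t^p$.
\end{dwd}

We prove the converse up to a universal constant $K$. Let $U$ be uniform on $[0,1]^n$ and independent of $Z$. Theorem \ref{main} states that for an arbitrary random vector $Z$, each of the conditions (\ref{tails}) and (\ref{moments}) implies
\begin{equation}\label{resa}
U|Z|\st K|X|.
\end{equation}
If $|Z|$ has a coordinatewise nonincreasing density, then each of them implies
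\begin{equation}\label{resb}
|Z|\st K|X|.
\end{equation}
In particular, for two unconditional log-concave vectors the existence of a monotone coupling is decided, up to a constant, by their one dimensional marginals. Relation (\ref{resb}) means that $\E F(|Z|)\ls\E F(K|X|)$ for every nondecreasing $F\gs0$. Thus it covers order statistics, min--max functionals and probabilities of arbitrary increasing events. The closest earlier results are the following.
\begin{enumerate}
\item Convex functionals. For Gaussian $X$, comparison of suprema under (\ref{moments}) follows from Talagrand's majorizing measure theorem \cite{Tal87}, and van Handel \cite{vH} extended it to all convex functions. Norms of exponential vectors were treated by Lata{\l}a \cite{Lat09}. Sudakov minoration for unconditional log-concave vectors was obtained in \cite{Bed,Lat14} for sets of about $\exp(p^2)$ points. An argument for $\exp(p)$ points, based on spread witnesses, is proposed in \cite{BMM}. In recent work on the general log-concave case, Zhao \cite{Zhao} proved a comparison theorem for all convex functions (Theorem \ref{zhao} below).
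\item High moments. Theorem 2 of \cite{Bed}, which extends a result of Lata{\l}a \cite{Lat12}, estimates $\|F(X)\|_p$ by a single witness. It applies to monotone $F$ satisfying a growth condition, and to $p\gs n$.
\item Product measures. Hua, Song and Tudose \cite{HST} solved Talagrand's convexity problem by writing a vector dominated in convex order by a standard Gaussian as a sum of three such Gaussians. Li \cite{Li} covered a spread random set by two dependent Bernoulli sets. Fang and Wang \cite{FW} used his method to prove Conjecture 7.8 of \cite{Tal10}: a randomly thinned spread set is dominated by one Bernoulli set.
\end{enumerate}
Relation (\ref{resa}) is a counterpart of the last statement in which the dominating measure is not a product. It gives a description of monotone functionals by witnesses with no restriction on $p$ or on the growth (Corollary \ref{coro1}), and a convexity theorem for solid sets (Corollary \ref{coro2}). We use Zhao's theorem once, to obtain a comparison of convex functions. Our contribution is the passage from that comparison to an almost sure one.
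\smallskip

\noindent
Section \ref{sect1} lists the results that we quote. In Section \ref{sect2} we restate the assumptions in terms of the fourth roots of the coordinates. In Section \ref{sect3} we obtain domination by the sum of two independent copies of $|X|$, and in Section \ref{sect4} we remove the second copy. Section \ref{sect5} contains the main theorem and its consequences.
\smallskip

\noindent
The letters $K,D,C_1,C_2,\dots$ denote universal constants, and $K$ may differ between statements. The constants $\bar C_i$ are also universal, but they are local to a proof.

\section{Basic tools}\label{sect1}

\subsection{Stochastic order}

By Strassen's theorem \cite{Str}, $V\st W$ if and only if $\E f(V)\ls\E f(W)$ for all bounded nondecreasing Borel functions $f$. This relation is transitive. It is preserved by mixtures, weak limits and nondecreasing maps, and the maps may depend on an additional independent variable.

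The letters $U,U'$ always denote uniform vectors on the unit cube, and $\va$ denotes a vector of independent random signs. They are independent of each other and of everything else on the same side of a formula.

\begin{lema}\label{order}
\begin{enumerate}
\item[(a)] If $W$ has independent coordinates and the law of $V$ has a nonincreasing density with respect to the law of $W$, then $V\st W$.
\item[(b)] If $\tau\gs0$ and $\P(\tau_j\ls t\,|\,\tau_1,\dots,\tau_{j-1})\ls Lt$ for all $j$ and all $t>0$, then $U/L\st\tau$.
\end{enumerate}
\end{lema}
\begin{dwd}
Part (a) is Harris' inequality \cite{Har}. For (b), generate $\tau_1,\tau_2,\dots$ successively by applying the conditional quantile function of $\tau_j$ to $U_j$.
\end{dwd}

\subsection{Witnesses and moments}

Call a random vector in $\R^n_+$ \emph{decreasing} if it has a coordinatewise nonincreasing density. If no coordinate of $X$ vanishes identically, then $Y=|X|$ is decreasing and log-concave.

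We often use two facts. Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem). A nonincreasing log-concave function remains log-concave after composition with a map whose components are convex.

If $\E X_i^2=1$ for all $i$, then the inequality of Bobkov and Nazarov \cite{BN} gives
\begin{equation}\label{bob}
\P(Y\gs a)\ls\P(\sqrt6\,\ccE\gs a),\qquad a\in\R^n_+,
\end{equation}
where $\ccE$ has independent exponential coordinates of mean one. A log-concave density of variance one is bounded by one. Hence in this case $\P(Y_i\gs\frac14)\gs\frac12$, and
\begin{equation}\label{means}
\E Y_i\gs\tfrac18,\qquad \E Y_i^{1/4}\gs\tfrac13 .
\end{equation}
The next result is due to Lata{\l}a \cite{Lat12}; see also Theorem 1 in \cite{Bed}.

\begin{theo}\label{latala}
Let $X$ be unconditional and log-concave, let $p\gs2$, and let $t$ be supported on a set $I$ with $|I|\ls p$. Then
$$
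\|X_t\|_p\ls D\sup\Big\{\sum_{i\in I}|t_i|a_i:\ a\in\R^I_+,\ \P(|X_i|\gs a_i,\ i\in I)\gs e^{-p}\Big\}.
$$
\end{theo}

\subsection{Convex order}

The following theorem of Zhao \cite[Theorem 1.3]{Zhao} is quoted in the form given, with a complete proof, by Bednorz and Martynek \cite[Theorem 1.2]{BM}.

\begin{theo}\label{zhao}
Let $V,W$ be centered integrable vectors in $\R^n$, with $W$ log-concave. If $\E e^{\langle t,V\rangle}\ls\E e^{\langle t,W\rangle}$ for all $t\in\R^n$, then $\E f(V)\ls\E f(64W)$ for every convex $f:\R^n\to\R$.
\end{theo}

For vectors in $\R^n_+$ we write $V\icx W$ if $\E f(V)\ls\E f(W)$ for all convex nondecreasing $f:\R^n\to\R$.

\section{Reduction of the problem}\label{sect2}

We say that a random vector $V$ in $\R^n_+$ is \emph{$X$-spread} if
$$
\P(V_i\gs a_i,\ i\in I)\ls e^{3|I|}\,\P(|X_i|\gs a_i,\ i\in I)
$$
for all $I\subset\{1,\dots,n\}$ and all $a_i>0$. Under (\ref{tails}) the vector $|Z|$ is $X$-spread. The exponential factor lets us include (\ref{moments}) as well.

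\begin{lema}\label{spread}
If a random vector $Z$ satisfies (\ref{moments}), then $|Z|/(eD)$ is $X$-spread.
\end{lema}
\begin{dwd}
Let $|I|=k\gs1$ and $\theta=\P(|Z_i|\gs a_i,\ i\in I)>0$. Let $p$ be the least even integer with $p\gs k+\log(1/\theta)$. There are signs $\sigma_i$ such that
$$
\P(\sigma_iZ_i\gs a_i,\ i\in I)\gs2^{-k}\theta\gs e^{-p}.
$$
Put $B=\{b\in\R^I_+:\P(|X_i|\gs b_i,\ i\in I)\gs e^{-p}\}$. For $t\in\R^I_+$, Theorem \ref{latala} gives
$$
e^{-1}\langle t,a\rangle\ls\|Z_{\sigma t}\|_p\ls\|X_t\|_p\ls D\sup_{b\in B}\langle t,b\rangle .
$$
The set $B$ is compact, convex and downward closed, so $a/(eD)\in B$. It remains to note that $e^{-p}\gs\theta e^{-k-2}\gs\theta e^{-3k}$.
\end{dwd}

Next we pass to fourth roots. If $Y$ is decreasing and log-concave with density $\rho$, then $x=Y^{1/4}$ has density
\begin{equation}\label{root}
4^n\rho(x^4)\prod_i x_i^3,
\end{equation}
and $\rho(x^4)$ is log-concave. The Jacobian therefore supplies additional concavity in each coordinate. Power substitutions were used for a similar purpose by Klartag \cite{Kla}.

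\begin{prop}\label{convex}
Let $Y=|X|$ be decreasing and log-concave. If $V$ is $X$-spread, then $V^{1/4}\icx C_1Y^{1/4}$.
\end{prop}
\begin{dwd}
Put $v=V^{1/4}$ and $x=Y^{1/4}$. Integrating the joint tails over the coordinates in the support of a multi-index $\alpha$, we get
$$
\E\prod_iv_i^{2\alpha_i}\ls e^{3\sum_i\alpha_i}\,\E\prod_ix_i^{2\alpha_i}.
$$
Let $\beta$ be independent of $v$ and $x$, with independent coordinates of density $3(1-b)^2$ on $[0,1]$. Expanding products of hyperbolic cosines gives
$$
\E\exp\langle t,\va\beta v\rangle\ls\E\exp\langle t,e^{3/2}\va\beta x\rangle,\qquad t\in\R^n.
$$
By (\ref{root}), the density of $\beta x$ at $w\in\R^n_+$ equals
$$
12^n\int_{\R^n_+}\rho((w+u)^4)\prod_iu_i^2\,du .
$$
It is nonincreasing and log-concave, so $\va\beta x$ is log-concave. If $f$ is convex and nondecreasing, then $f(|\cdot|)$ is convex. Since $\E\beta_i=\frac14$, Jensen's inequality and Theorem \ref{zhao} yield
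$$
\E f(v/4)\ls\E f(\beta v)\ls\E f(64e^{3/2}\beta x)\ls\E f(64e^{3/2}x).
$$
\end{dwd}

The last reduction shows that a decreasing vector loses only a constant when it is multiplied by suitable independent factors. For a bounded interval $J\subset(0,\infty)$, let $R_JV$ be obtained from $V$ by replacing each coordinate lying in $J$ with an independent uniform point of $J$.

\begin{prop}\label{cascade}
Let $V$ be decreasing. Then $R_JV$ is decreasing and $V\st R_JV$. Moreover
$$
V\st64\,U^{5/6}V.
$$
\end{prop}
\begin{dwd}
Resample one coordinate at a time. This averages the density over $J$ in that variable, which preserves monotonicity in all variables. Since a nonincreasing density on $J$ is stochastically smaller than the uniform one, the first two assertions follow.

Let $J_k=(4^{k-1},4^{k+1}]$, and apply $R_{J_N},R_{J_{N-1}},\dots,R_{J_{-N}}$ in this order. The result dominates $V$. A coordinate $V_i\in(4^{j-1},4^j]$ with $|j|\ls N$ is first resampled at step $j$. When it is resampled at step $k$, it lands in $(4^k,4^{k+1}]$ with probability $\frac45$, and then it never moves again. Otherwise it is resampled at step $k-1$.

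Thus, outside an event whose probability tends to zero as $N\to\infty$, its final value is at most $4^{j+1-G_i}\ls16\cdot4^{-G_i}V_i$. Here the $G_i$ are independent of each other and of $V$, and $\P(G_i\gs l)=5^{-l}$ for $l=0,1,\dots$. Consequently $V\st16\cdot4^{-G}V$. We may take $G_i=\lfloor\log_5(1/U_i)\rfloor$. Then $4^{-G_i}\ls4U_i^{5/6}$, because $4^6>5^5$.
\end{dwd}

\section{Two independent copies}\label{sect3}

For $\kappa\gs3$ let $\ccC_\kappa$ be the class of random vectors in $(0,\infty)^n$ with a density of the form $F(x)\prod_ix_i^\kappa$, where $F$ is log-concave. We do not require $F$ to be monotone.

We first show that a vector in $\ccC_5$ dominates its mean multiplied by independent factors. The argument uses the symmetry of the difference of two independent copies when their sum is given. The first lemma is a version of Khinchin's representation of unimodal laws.

\begin{lema}\label{even}
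Let $u$ have density $G(u)\prod_i(1-u_i^2)^\kappa$ on $(-1,1)^n$, where $G$ is log-concave and $G(-u)=G(u)$. Then $\E u_i^2\ls1/(2\kappa+3)$ and $|u|\st\sqrt B$, where the coordinates of $B$ are independent with law ${\rm Beta}(\frac32,\kappa)$.
\end{lema}
\begin{dwd}
The density of $u_i$ is $(1-u_i^2)^\kappa$ times an even log-concave function. Hence $u_i^2$ is stochastically smaller than ${\rm Beta}(\frac12,\kappa+1)$, whose mean is $1/(2\kappa+3)$.

Since $(1-u_i^2)^\kappa=\kappa\int_{u_i^2}^1(1-b)^{\kappa-1}db$, the vector $u$ is the first component of a pair $(u,b)$ with density proportional to
$$
G(u)\prod_i(1-b_i)^{\kappa-1}1_{u_i^2\ls b_i\ls1}.
$$
The density of $b$ with respect to the law of $B$ is proportional to the average of $G$ over the box $\prod_i[-\sqrt{b_i},\sqrt{b_i}]$. Integrating $G$ over all sides of this box except the $j$-th gives an even log-concave function of $u_j$. So the average is nonincreasing in $b_j$. By Lemma \ref{order}(a), $u^2\ls b\st B$.
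\end{dwd}

Let $x,x'$ be independent copies of a vector in $\ccC_\kappa$. Given $s=x+x'$, the vector $u=(x-x')/s$ has density proportional to
\begin{equation}\label{cond}
F\big(s(1+u)/2\big)\,F\big(s(1-u)/2\big)\prod_i(1-u_i^2)^\kappa,
\end{equation}
so Lemma \ref{even} applies to it. We use this to show that the exponent $\kappa$ almost doubles under addition. The statement is in the spirit of the theorem of Brascamp and Lieb \cite{BL} on marginals.

\begin{lema}\label{double}
If $x,x'$ are independent copies of a vector in $\ccC_\kappa$, then $x+x'\in\ccC_{2\kappa-1}$.
\end{lema}
\begin{dwd}
Let $f$ be the density of $x$ and let $q=f*f$. The function $q$ is continuous and positive on the interior $\Omega$ of its support, which is convex. Take $s,s+h,s-h\in\Omega$.

For points $y\pm d$ in the open orthant, log-concavity of $F$ gives
$$
f(y+d)f(y-d)\ls f(y)^2\exp\Big(-\kappa\sum_i d_i^2/y_i^2\Big).
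$$
Put $y'=s-y$, $d'=h-d$ and $u=(y-y')/s$. By the Cauchy--Schwarz inequality,
$$
\frac{d_i^2}{y_i^2}+\frac{d_i'^2}{y_i'^2}\gs\frac{h_i^2}{y_i^2+y_i'^2}=\frac{2h_i^2}{s_i^2(1+u_i^2)}\gs2(1-u_i^2)\frac{h_i^2}{s_i^2}.
$$
Therefore the functions $g_\pm(y)=f(y)f(s\pm h-y)$ satisfy, for all $y$ and $d$,
$$
\sqrt{g_+(y+d)g_-(y-d)}\ls f(y)f(s-y)\exp\Big(-\kappa\sum_i(1-u_i^2)\frac{h_i^2}{s_i^2}\Big).
$$
The Pr\'ekopa--Leindler inequality now yields
$$
\sqrt{q(s+h)q(s-h)}\ls q(s)\,\E\exp\Big(-\kappa\sum_i(1-u_i^2)\frac{h_i^2}{s_i^2}\Big),
$$
where $u$ has the law (\ref{cond}). By Lemma \ref{even}, $2\kappa(1-\E u_i^2)>2\kappa-1$. Expanding at $h=0$, we see that
$$
\psi(s)=\log q(s)-(2\kappa-1)\sum_i\log s_i
$$
satisfies $\psi(s+h)+\psi(s-h)<2\psi(s)$ for each $s\in\Omega$ and all sufficiently small $h\neq0$. On a segment in $\Omega$, the difference between $\psi$ and its chord thus has no interior minimum. Hence $\psi$ is concave.
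\end{dwd}

\begin{prop}\label{bary}
If $x\in\ccC_5$, then $U^{5/6}(\E x)^4\st C_2x^4$.
\end{prop}
\begin{dwd}
Let $s^{(k)}$ be the sum of $2^k$ independent copies of $x$. By Lemma \ref{double}, it belongs to $\ccC_{\kappa_k}$ with $\kappa_k=2^{k+2}+1$. Condition on $s^{(k+1)}$ and apply Lemma \ref{even} to (\ref{cond}). This gives
$$
\tfrac12\big(1-\sqrt{B^{(k)}}\big)s^{(k+1)}\st s^{(k)},
$$
where the variables $B^{(k)}_i$ have laws ${\rm Beta}(\frac32,\kappa_k)$ and are independent of each other and of the sums. Put $\xi=\prod_{k\gs0}(1-\sqrt{B^{(k)}})$. By iteration, $\xi\,2^{-N}s^{(N)}\st x$ for every $N$. The law of large numbers gives $\xi\,\E x\st x$.

Let $r=24/5$. The moment $\E(1-\sqrt{B_1^{(0)}})^{-r}$ is finite, because $r<\kappa_0$. For $k\gs1$ use
$$
(1-\sqrt b)^{-r}\ls1+r2^{r+1}\sqrt b\,(1-b)^{-r-1}.
$$
With ${\rm B}$ denoting the beta function, we obtain
$$
\E\Big(1-\sqrt{B_1^{(k)}}\Big)^{-r}\ls1+r2^{r+1}\frac{{\rm B}(2,\kappa_k-r-1)}{{\rm B}(\frac32,\kappa_k)}=1+O(2^{-k/2}).
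$$
So $\bar C_0=\E\xi_1^{-r}$ is finite, and $\P(\xi_i^r\ls t)\ls\bar C_0t$. The coordinates of $\xi$ are independent, hence $U/\bar C_0\st\xi^r$. Since $4/r=5/6$, the result follows.
\end{dwd}

To pass from the mean to a random vector, we split the law into pieces with large means. We use the Gibbs decomposition, which was applied to the Gaussian measure in \cite{HST} and appears also in \cite{Zhao,BM}. Its weights are log-concave, so it preserves our classes.

\begin{lema}\label{gibbs}
Let $s\in\ccC_\kappa$. Let $v$ take the values $v^1,\dots,v^N\in\R^n_+$ with probabilities $p_l>0$, and suppose that $2v\icx s$. Then the law of $s$ equals $\sum_lp_l\mu_l$, where $\mu_l$ is the law of a vector in $\ccC_\kappa$ with mean at least $v^l$.
\end{lema}
\begin{dwd}
Consider vectors $t^l\in\R^n_+$ supported on the support of $v^l$, and numbers $b_l$ with $\sum_lp_lb_l=0$. Put $A=\sum_lp_l\langle t^l,v^l\rangle$ and
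$$
\Phi(t,b)=\E\log\sum_lp_le^{\langle t^l,s\rangle+b_l}-A.
$$
The function $f(y)=\max_l(\langle t^l,y\rangle+b_l)$ is convex and nondecreasing. Thus $\E f(s)\gs\E f(2v)\gs2A$, and also $\E f(s)\gs\max_lb_l$. It follows that
$$
\Phi\gs\E f(s)-A+\log\min_lp_l\gs\tfrac12A+\tfrac14\max_lb_l+\log\min_lp_l .
$$
So $\Phi$ is coercive and attains its minimum. At a minimizer define the log-concave weights
$$
w_l(y)=\frac{p_le^{\langle t^l,y\rangle+b_l}}{\sum_kp_ke^{\langle t^k,y\rangle+b_k}} .
$$
Differentiation in $b$ shows that $\E w_l(s)$ is proportional to $p_l$. The weights sum to one, so $\E w_l(s)=p_l$. The right derivative in $t^l_i$ is nonnegative, which gives $\E s_iw_l(s)\gs p_lv^l_i$ whenever $v^l_i>0$. For the other $i$ this inequality is trivial. Let $\mu_l$ have density $w_l/p_l$ with respect to the law of $s$.
\end{dwd}

\begin{prop}\label{two}
Let $Y,Y'$ be independent copies of a decreasing log-concave vector. If $V\gs0$ and $V^{1/4}\icx Y^{1/4}$, then
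$$
U^{5/6}V\st C_3(Y+Y').
$$
\end{prop}
\begin{dwd}
By rounding down and passing to the limit, we may assume that $V$ takes finitely many values. By (\ref{root}) and Lemma \ref{double}, the vector $s=Y^{1/4}+Y'^{1/4}$ belongs to $\ccC_5$. Apply Lemma \ref{gibbs} with $v=V^{1/4}/2$, and then Proposition \ref{bary} to each $\mu_l$. Mixing over $l$ gives $U^{5/6}V\st16C_2s^4$. Finally, $s^4\ls8(Y+Y')$.
\end{dwd}

\section{Removing the second copy}\label{sect4}

Proposition \ref{two} is false with a single copy on the right, because $\P(Y_i\ls t)$ is of order $t$ for small $t$. The next result passes to one copy with the correct factor.

In the proof we reveal, one coordinate at a time, a common lower bound for $Y_i$ and $Y_i'$. The bounds are chosen so that the conditional law of the remaining coordinates stays log-concave and symmetric in the two copies. For this we sometimes report a smaller bound than necessary. The use of independent noise to weaken a conditioning goes back to Liggett, Schonmann and Stacey \cite{LSS}.

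\begin{prop}\label{one}
If $Y,Y'$ are independent copies of a decreasing log-concave vector, then
$$
U(Y+Y')\st C_4Y.
$$
\end{prop}
\begin{dwd}
Let $\rho$ be the density of $Y$.
\smallskip

\noindent
{\bf Step 1.} We first reveal a lower bound on the sum. Let $\zeta$ be independent of $(Y,Y')$, with independent coordinates of density proportional to $e^{-u}/u$ on $[1,\infty)$. Put
$$
r=(\sqrt Y+\sqrt{Y'})/\zeta .
$$
Given $\sqrt{Y_i}+\sqrt{Y_i'}=T$, the density of $r_i$ is a universal multiple of $r_i^{-1}e^{-T/r_i}1_{r_i\ls T}$. So, given $r$, the pair $(Y,Y')$ has density proportional to
$$
\rho(y)\rho(y')\prod_ie^{-(\sqrt{y_i}+\sqrt{y_i'})/r_i}\,1_{\sqrt{y_i}+\sqrt{y_i'}\gs r_i}.
$$
We work conditionally on $r$ until the last step.

Let $\Psi(x)=\int_0^xue^{-u}du$, and let $\chi:[0,1)\to\R_+$ be its inverse. Since $(\chi^2)'=2e^{\chi}$, the function $\chi^2$ is convex and increasing, and $\chi(z)^2\gs2z$. Since $\Psi''>0$ on $[0,1)$, the function $\bar\chi=\min(\chi,1)$, extended by $1$ to all of $\R_+$, is concave.

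Substitute $Y=r^2\chi(z)^2$ and $Y'=r^2\chi(z')^2$. The Jacobian cancels the exponential factors, so $(z,z')$ has density proportional to
$$
F(z,z')\prod_i1_\Delta(z_i,z_i'),\qquad\Delta=\{(a,a')\in\R^2_+:\ \bar\chi(a)+\bar\chi(a')\gs1\}.
$$
Here $F(z,z')=\rho(r^2\chi(z)^2)\rho(r^2\chi(z')^2)$, and $F=0$ if some coordinate is at least $1$. The function $F$ is bounded, nonincreasing and log-concave on $\R^{2n}_+$, and $F(z,z')=F(z',z)$.
\smallskip

\noindent
{\bf Step 2.} We deform the fixed convex set $\Delta$. In the coordinates $a=m+w$, $a'=m-w$ it has the form $\{m\gs g(w)\}$. The function $g$ is convex and even, $g(w)\gs|w|$, and $g(0)=\Psi(\frac12)$. Near zero it is determined by $\chi(g+w)+\chi(g-w)=1$. So it is smooth there, and
$$
g''(0)=-\chi''(g(0))/\chi'(g(0))>0 .
$$
Choose $0<\delta<g(0)/2$ such that $g$ is smooth and $g''>0$ on a neighborhood of $[-\delta,\delta]$. Choose a smooth even function $\varphi:\R\to[0,1]$ which equals $0$ for $|w|\ls\delta/2$ and $1$ for $|w|\gs\delta$. There is $0<\ell<\delta$ such that
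$$
g_t=g+t\varphi\quad\mbox{is convex for all }|t|\ls\ell .
$$
All these choices are universal.

Let $(m_i,w_i)$ be the new coordinates of $(z_i,z_i')$. Let $\eta_i$ be exponential variables of mean $\ell$, independent of each other and of everything else. Define
$$
\tau_i=\min\Big\{\ell,\ \eta_i,\ \frac{m_i-g(w_i)}{\varphi(w_i)}\Big\},
$$
where the ratio is infinite if $\varphi(w_i)=0$. Then
\begin{equation}\label{below}
z_i\gs m_i-|w_i|\gs\tau_i .
\end{equation}
Indeed, for $|w_i|\gs\delta$ we have $m_i\gs g(w_i)+\tau_i\gs|w_i|+\tau_i$. For $|w_i|<\delta$ we have $m_i-|w_i|\gs g(0)-\delta>\ell$.
\smallskip

\noindent
{\bf Step 3.} We compute the effect of conditioning on $\tau_i$. Let $\nu$ be the law of $\min(\eta_i,\ell)$. If $(m_i,w_i)$ is distributed according to Lebesgue measure on $\Delta$, then $(m_i,w_i,\tau_i)$ is distributed according to $\lambda_t(dm,dw)\nu(dt)$. Here $\lambda_\ell$ is Lebesgue measure on $\{m\gs g_\ell(w)\}$, and for $0<t<\ell$
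$$
\lambda_t(dm,dw)=1_{m>g_t(w)}\,dm\,dw+\ell\varphi(w)\,\delta_{g_t(w)}(dm)\,dw .
$$
The first term corresponds to $\eta_i=t$. The second corresponds to the ratio being equal to $t$, and comes from the substitution $m=g(w)+t\varphi(w)$.

For $t<\ell$, the measure $\lambda_t$ is the image of Lebesgue measure on the convex set $\{m\gs g_{t-\ell}(w)\}$ under the map
$$
(m,w)\mapsto(\max\{m,g_t(w)\},w).
$$
In the original coordinates the components of this map are $\max\{m,g_t(w)\}\pm w$, and both are convex and nonnegative.

Given $\tau_1,\dots,\tau_{j-1}$, the pair $(m_j,w_j)$ has density proportional to $F_j1_\Delta$. The function $F_j$ is obtained from $F$ by integrating the $i$-th pair against $\lambda_{\tau_i}$ for $i<j$, and against Lebesgue measure on $\Delta$ for $i>j$. By the above representation of $\lambda_t$ and Pr\'ekopa's theorem, $F_j$ is log-concave. It is nonincreasing in $m$. It is also even in $w$, because $F$ and all the measures involved are invariant under the simultaneous exchange of $z$ and $z'$. Consequently, on $\Delta$,
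\begin{equation}\label{top}
F_j(m,w)\ls F_j(m,0)\ls F_j(o),\qquad o=(g(0),0).
\end{equation}

\noindent
{\bf Step 4.} We bound the conditional law of $\tau_j$. For $0<\theta<1$ let $\Delta_\theta=(1-\theta)\Delta+\theta o\subset\Delta$. By (\ref{top}) and log-concavity, moving a point of $\Delta$ towards $o$ does not decrease $F_j$. So the conditional probability of $\Delta_\theta$ is at least $(1-\theta)^2$.

Let $(m,w)\in\Delta_\theta$ and $|w|\gs\delta/2$. If $g'(w)$ is a subgradient of $g$ at $w$, then
$$
m-g(w)\gs\theta g(0)+(1-\theta)g\Big(\frac w{1-\theta}\Big)-g(w)\gs\theta\big(g(0)-g(w)+wg'(w)\big)\gs\theta\gamma,
$$
where $\gamma=\int_0^{\delta/2}ug''(u)du>0$. Thus the ratio in the definition of $\tau_j$ is at least $\theta\gamma$ on all of $\Delta_\theta$. It follows that for every $t>0$
$$
\P(\tau_j\ls t\,|\,r,\tau_1,\dots,\tau_{j-1})\ls\bar C_0t,\qquad\bar C_0=\frac1\ell+\frac2\gamma .
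$$

\noindent
{\bf Step 5.} By (\ref{below}), $Y\gs2r^2\tau$. Apply Lemma \ref{order}(b) conditionally on $r$, and then average over $r$. This gives $2r^2U\st\bar C_0Y$. Now $r^2\gs(Y+Y')/\zeta^2$. Moreover $U/\E\zeta_1^2\st U/\zeta^2$, because $\P(U_i/\zeta_i^2\ls t)\ls t\,\E\zeta_1^2$. The assertion follows with $C_4=\bar C_0\E\zeta_1^2/2$.
\end{dwd}

\section{Random witnesses}\label{sect5}

We can now prove the main result.

\begin{theo}\label{main}
There is a universal constant $K$ with the following property. Let $X$ be an unconditional log-concave vector in $\R^n$. Let $V$ be $X$-spread, or let $V=|Z|$ for a random vector $Z$ satisfying (\ref{tails}) or (\ref{moments}). Then
\begin{enumerate}
\item[(a)] $UV\st K|X|$;
\item[(b)] if $V$ has a coordinatewise nonincreasing density, then $V\st K|X|$.
\end{enumerate}
\end{theo}
\begin{dwd}
By Lemma \ref{spread} it suffices to consider an $X$-spread $V$. If $X_i=0$ almost surely, then so is $V_i$, and we discard this coordinate. After rescaling the coordinates we may assume that $\E X_i^2=1$. Let $Y,Y'$ be independent copies of $|X|$, and put $S=Y+Y'$.
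\smallskip

\noindent
{\bf Step 1.} Since $\P(U_i'U_i^{5/6}\ls t)\ls t\,\E U_i^{-5/6}=6t$, we have $U\st6U'U^{5/6}$. Hence, if $W\gs0$ and $W^{1/4}\icx aY^{1/4}$, Propositions \ref{two} and \ref{one} give
\begin{equation}\label{chain}
UW\st6U'U^{5/6}W\st6a^4C_3U'S\st6a^4C_3C_4Y .
\end{equation}
Together with Proposition \ref{convex} this proves (a).
\smallskip

\noindent
{\bf Step 2.} Now let $V$ be decreasing, and put $v=V^{1/4}$. By (\ref{bob}), $V$ is also spread with respect to $\sqrt6\,\va\ccE$. Proposition \ref{convex} therefore gives both $v\icx C_1Y^{1/4}$ and $v\icx C_1(\sqrt6\,\ccE)^{1/4}$. Take $\ccE$ independent of $Y$. A convex function $f$ on $\R^{2n}$ satisfies $f(v,v)\ls\frac12f(2v,0)+\frac12f(0,2v)$, so
$$
(v,v)\icx2C_1\,(Y,\sqrt6\,\ccE)^{1/4}.
$$
The vector $(Y,\sqrt6\,\ccE)$ is decreasing and log-concave. Proposition \ref{two} in dimension $2n$ yields
$$
(U^{5/6}V,\ U'^{5/6}V)\st\bar C_0\,(S,\Gamma),
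$$
where $\Gamma$ is the sum of two independent copies of $\ccE$ and is independent of $S$. Take the coordinatewise minimum of the two halves. Using $U/2\st\min(U,U')$ and Proposition \ref{cascade}, we get
$$
V\st\bar C_1\min(S,\Gamma)
$$
for some $\bar C_1\gs1$.
\smallskip

\noindent
{\bf Step 3.} For fixed values of its uniform variables, the operation $R_{(0,1]}$ is a nondecreasing map on $(0,\infty)^n$. By Proposition \ref{cascade},
$$
V\st R_{(0,1]}V\st R_{(0,1]}\big(\bar C_1\min(S,\Gamma)\big)=:T.
$$
Given $S$, the coordinates of $T$ are independent, and $T_i\ls b_i:=\bar C_1(S_i+1)$. With $c=\P(\bar C_1\Gamma_1\ls1)>0$ we have
$$
\P(T_i\ls t\,|\,S)\gs c\min(t,1)\gs ct/b_i,\qquad0\ls t\ls b_i .
$$
So, given $S$, the variable $T_i$ is stochastically smaller than $b_iU_i/c$. Thus
\begin{equation}\label{box}
V\st\bar C_2\,U(S+1).
\end{equation}
Finally, (\ref{means}) and Jensen's inequality give
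$$
(S+1)^{1/4}\ls Y^{1/4}+Y'^{1/4}+3\,\E Y^{1/4}\icx5Y^{1/4}.
$$
By (\ref{chain}),
\begin{equation}\label{box2}
U(S+1)\st\bar C_3Y .
\end{equation}
Relations (\ref{box}) and (\ref{box2}) prove (b).
\end{dwd}

Part (b) fails without an assumption on $V$. Let $X$ be uniform on $[-1,1]^2$, and let $V$ be uniform on the two points $(\frac12,0)$ and $(0,\frac12)$. Then (\ref{tails}) holds with $Z=V$. But $\max_iV_i=\frac12$ always, while $K\max_i|X_i|<\frac12$ with positive probability. Also, $U$ cannot be replaced in (a) by $U^\alpha$ with $\alpha<1$. This is seen for $n=1$ by taking $V$ to be a small positive constant.
\smallskip

\noindent
The first consequence is that $|X|$ is stochastically equivalent to a mixture of uniform measures on boxes. Hence random witnesses describe all its monotone functionals.

\begin{coro}\label{coro1}
Let $X,X'$ be independent copies of an unconditional log-concave vector, and let $V_0=|X|+|X'|+(\|X_i\|_2)_{i\ls n}$. Then
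$$
K^{-1}UV_0\st|X|\st K\,UV_0 .
$$
Moreover, for every nondecreasing Borel function $F:\R^n_+\to\R_+$ and every $p>0$,
$$
\|F(|X|/K)\|_p\ls\sup\{\|F(UV)\|_p:\ V\mbox{ is $X$-spread}\}\ls\|F(K|X|)\|_p .
$$
\end{coro}
\begin{dwd}
Normalize $X$ as before. The first assertion consists of (\ref{box2}) and of (\ref{box}) with $V=Y$. The upper bound on the supremum is Theorem \ref{main}(a).

For the lower bound, note that for $k\gs1$ the function $y\mapsto\E|\sum_it_i\va_i(y_i)_+|^k$ is convex and nondecreasing. Therefore
\begin{equation}\label{icxmom}
W\icx Y\quad\mbox{implies that }\va W\mbox{ satisfies (\ref{moments})}.
\end{equation}
By (\ref{means}), $V_0\ls Y+Y'+8\,\E Y\icx10Y$. Lemma \ref{spread} shows that $V_0/(10eD)$ is $X$-spread, and it remains to use the first assertion.
\end{dwd}

The second consequence concerns Talagrand's convexity problem \cite{Tal10,HST}, which asks for a large convex set inside the sum of a few copies of a large set. A set $A\subset\R^n$ is \emph{solid} if $x\in A$ and $|y|\ls|x|$ imply $y\in A$.

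\begin{coro}\label{coro2}
Let $X$ be unconditional and log-concave. Let $A$ be a compact solid set with $\P(X\in A)\gs1-\eta$, where $\eta<\frac12$. Then $K(A+A)$ contains a convex solid set $M$ with $\P(X\in M)\gs1-2\eta$.
\end{coro}
\begin{dwd}
We may assume that $Y=|X|$ has a density. Let $K$ be the constant of Theorem \ref{main}, and put $B=\R^n_+\setminus K(A+A)$.

Suppose that $W\icx Y$. By (\ref{icxmom}) and Theorem \ref{main}(a), both $UW$ and $(1-U)W$ are dominated by $KY$. Gluing the two couplings gives $W\ls K(Y^1+Y^2)$, where $Y^1,Y^2$ are possibly dependent copies of $Y$. The set $A+A$ is solid, so $\P(W\in B)\ls2\eta$.

Let $b^1,b^2,\dots$ be dense in $B$, with $b^1,\dots,b^n$ lying on the $n$ coordinate axes. Fix $N\gs n$ and $2\eta<\theta<1$. Consider the laws $\nu$ on $\{0,b^1,\dots,b^N\}$ with $\nu(\{0\})=1-\theta$. By the previous paragraph, for each of them there is a convex nondecreasing $f$ with $\int f\,d\nu>\E f(Y)$. By compactness and the minimax theorem, a single $f$ works for all of them. Subtracting $f(0)$, we obtain
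$$
0\ls\E f(Y)<\theta\min_{l\ls N}f(b^l).
$$
The set $M_N=\{y\in\R^n_+:f(y)<\min_{l\ls N}f(b^l)\}$ is convex, downward closed, and contains none of $b^1,\dots,b^N$. Markov's inequality gives $\P(Y\in M_N)\gs1-\theta$.

Let $N\to\infty$ and $\theta\to2\eta$. The sets $M_N$ lie in a fixed box, so a subsequence of their closures converges in the Hausdorff metric. The limit $M_\infty$ is convex and downward closed, and $\P(Y\in M_\infty)\gs1-2\eta>0$. In particular it has nonempty interior. Every interior point belongs to $M_N$ for all large $N$ in the subsequence. So the interior contains no $b^l$ and is disjoint from $B$. Since $A+A$ is closed, $M_\infty\subset K(A+A)$. We take $M=\{x:|x|\in M_\infty\}$.
\end{dwd}

\end{document}
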